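# Bernoulli Random Forests Are Universally Consistent Classifiers Exactly When the Leaf Size Grows More Slowly Than log log n

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Bernoulli random forest (BRF) mixes greedy and random cuts. It closes a node when the selected cut leaves at most $k_n$ estimation points in a child. Its consistency theorem assumes a positive feature density and a condition on the law of the selected cuts. For classification, we remove both assumptions and determine the leaf sizes for which this is possible. With at least two features, any number of classes, a fixed number of trees and $k_n\to\infty$, BRF is consistent for every distribution if and only if $k_n=o(\log\log n)$. The main tool is a distribution-free iterated-logarithm lower bound on the best Gini gain in nodes that were themselves chosen greedily. For regression, we remove the density assumption and weaken the condition on the cuts. We also show that no growing leaf size allows that condition to be dropped.**

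***Index Terms*— Classification, end-cut preference, random forests (RFs), regression, universal consistency.**

## I. Introduction

Random forests (RFs) [1] choose their cuts by optimizing an impurity criterion. Their cells therefore depend on the responses, which makes consistency hard to prove. Wang *et al.* [2] addressed this with Bernoulli random forests (BRFs). Most BRF cuts are unrestricted greedy cuts, but two Bernoulli trials occasionally force a random feature and a random threshold.

Theorem 1 of [2] gives consistency when $k_n\to\infty$ and $k_n/n\to0$, under two hypotheses. The features must have an almost everywhere positive density on $[0,1]^D$. The cumulative distribution function (CDF) of the relative position of each selected cut must be continuous at 0 and 1.

For fixed $n$, the CDF hypothesis only says that cuts lie strictly inside their nodes. The proof needs it uniformly in $n$, and we read it that way. It then excludes a well-known behavior: when a feature carries no marginal signal, its greedy cut approaches an end of the node [3]. This matters for BRF, because a single cut close to an end closes the node, however impure it is. We determine when BRF is consistent in spite of such cuts.

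This paper makes three **contributions**.

1. We prove the theorem of [2] for arbitrary feature distributions, under a weaker condition on the cuts (Theorem 1). In regression, the condition cannot be dropped for any $k_n\to\infty$ (Proposition 1).
2. In classification, we prove that BRF needs no assumption on the distribution or on the cuts when $k_n=o(\log\log n)$. For every other growing sequence, it fails on a noiseless problem with uniform features (Theorem 2). This is the main result.
3. We prove that every substantially impure node of bounded depth offers an unnormalized Gini gain of order at least $\log\log n$ on every feature (Lemma 3).

Section II reviews earlier work, and Section III specifies the algorithm. Section IV proves the general consistency theorem, and Section V establishes the threshold. Section VI compares the guarantees, and Section VII concludes.

## II. Related Work

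### A. Methodology of Random Forests

The impurity criteria come from CART [3]. Their preference for end cuts was derived in [3] from the law of the iterated logarithm and studied further in [4], [5]. BRF follows Denil *et al.* [6] in using separate samples for the cuts and the predictions. Multinomial forests [7] and data-driven multinomial forests [8] are later variants that draw cuts with impurity-dependent probabilities.

### B. Consistency of Random Forests

Biau *et al.* [9] proved consistency of forests with label-independent cuts, and showed that Breiman's classifier is not universally consistent. Results for greedy cuts usually take one of three routes.

- They restrict the cuts through a random search range [6], balance [10], [11], or cell shape [12].
- They restrict the target through additivity [13] or sufficient impurity decrease [14]. The recent analysis of stopping rules in [15] is of this kind.
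- They assume that the selected cuts behave well, as in [2]. Chen *et al.* [8] state strong consistency for $k_n/\log n\to\infty$, retaining both hypotheses of [2].

Chetverikov *et al.* [16] prove inconsistency of standard forests with one covariate and fixed node size. The failure found here has the opposite cause, namely a leaf size that grows too quickly.

## III. Bernoulli Random Forests

### A. Training Data Set Partitioning

The data are independent copies of $(X,Y)$, with $X\in\mathbb R^D$ and $\mathbb E|Y|^2<\infty$. In regression, $Y$ is real. In classification with $C$ classes, $Y$ is the indicator vector of the class. Let $\mu$ be the law of $X$, and let $f(x)=\mathbb E[Y\mid X=x]$.

Each tree independently divides the data at random into a **structure part** of size $n$ and an **estimation part** of size $n'$. Throughout,
$$n'/n\to\rho\in(0,\infty),\qquad k_n\to\infty,\qquad k_n/n\to0,$$
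and $p_1,p_2\in(0,1)$ are fixed.

Ties between feature values, including those of the query point, are broken by independent uniform labels, as is customary [17]. The algorithm only compares feature values. After the randomized probability integral transform, we may therefore assume that every coordinate of $X$ is uniform on $[0,1]$. The joint law remains arbitrary and may be singular.

### B. Tree Construction

A cut $(j,t)$ divides a node into $\{x_j\le t\}$ and $\{x_j>t\}$. Let the two sides contain $N_l,N_r$ structure points, with response sums $S_l,S_r$. Put $N=N_l+N_r$ and $S=S_l+S_r$. The *gain* of the cut is
$$G=\frac{N_lN_r}{N}\left|\frac{S_l}{N_l}-\frac{S_r}{N_r}\right|^2=\frac{|S_l|^2}{N_l}+\frac{|S_r|^2}{N_r}-\frac{|S|^2}{N},\tag{1}$$
with $G=0$ if a side is empty. In classification, $G/N$ is the Gini decrease [2, Eq. (17)]. For every constant $p$,
$$\frac{|S_l-N_lS/N|}{\sqrt{N_l}}\le\sqrt G\le\frac{|S_l-N_lp|}{\sqrt{N_l}}+\frac{|S_r-N_rp|}{\sqrt{N_r}}.\tag{2}$$

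Following [2, Algorithm 2], a node is processed in three steps.

1. Draw one candidate feature uniformly with probability $p_1$. Otherwise draw $\lfloor\sqrt D\rfloor$ candidate features.
2. For each candidate, with probability $p_2$ use a *random threshold*, the coordinate of a uniformly chosen structure point of the node. Otherwise use the *greedy threshold*, the smallest maximizer of the gain. Select the best of these cuts. An empty node uses threshold 0.
3. Accept the cut if both children contain more than $k_n$ estimation points. Otherwise the node is a leaf.

For regression, [2, Eq. (2)] subtracts the two children's mean squared errors without weights. Our regression results cover both that criterion and (1).

The *full tree* is the infinite tree obtained by accepting every cut. It is independent of the estimation part, and the BRF tree is a pruning of it.

### C. Prediction

A tree returns the mean of the estimation responses in the leaf of the query point. The forest estimate $\hat f$ averages $M$ trees. In classification, each tree votes for its most frequent class, and the forest takes a majority vote.

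## IV. Proof of Consistency

### A. Preliminaries

*Definition 1:* The forest estimate is consistent if $\mathbb E|\hat f(X)-f(X)|^2\to0$.

We use the standard Vapnik–Chervonenkis bound: for bounded $g$,
$$\mathbb E\sup_{\text{boxes }A}\Big|\frac1n\sum_{i\le n}g(X_i,Y_i)\mathbb I\{X_i\in A\}-\mathbb E[g(X,Y)\mathbb I\{X\in A\}]\Big|=O(n^{-1/2}).\tag{3}$$

The leaves depend on the estimation features through Step 3. The first lemma handles this by verifying Stone's condition [18]. The second shows that the full tree localizes. They are proved in Appendices A and B.

*Lemma 1:* Let $h(x,y)\ge0$, possibly depending on the full tree. Let $\bar h(X)$ be its mean over the estimation points in the leaf of $X$. Then $\mathbb E\bar h(X)\le3\,\mathbb Eh(X,Y)$.

*Lemma 2:* Let $c_L(x)$ be the $\mu$-centroid of the depth-$L$ node of the full tree that contains $x$. Then
$$\limsup_n\mathbb E|X-c_L(X)|^2\le D^2/(p_1p_2L).$$

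### B. Proof of Consistency Theorem

Write $f_A$ for the $\mu$-mean of $f$ on $A$, and let $v(A)=\int_A|f-f_A|^2d\mu$. A node is *$\epsilon$-active* if $v(A)>\epsilon$. A cut is *thin* if one child has $\mu$-mass at most $2k_n/n'$. Consider the following condition.

**(E)** For all $L$ and $\epsilon>0$, the probability that an $\epsilon$-active node of depth at most $L$ in the full tree selects a thin greedy cut tends to zero.

*Theorem 1:* Under (E), the forest estimate is consistent. This holds for every distribution with $\mathbb E|Y|^2<\infty$, every greedy criterion computed from the structure part, and every number of trees $M=M_n$.

*Proof:* By convexity, it suffices to treat one tree.

Since $|f|^2$ is integrable, $\epsilon$-active nodes have mass bounded below. By (3), they contain a positive fraction of the structure part with probability tending to one. In such a node, a random threshold leaves a fraction below $\delta$ on one side with probability at most $2\delta+o(1)$. Using (3) again and letting $\delta\to0$ extends (E) to random cuts.

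Given the full tree, a cut that is not thin is rejected with probability at most $4/k_n$, by Chebyshev's inequality. Thus, with probability tending to one, no $\epsilon$-active node of depth below $L$ is a leaf. There are at most $2^L$ leaves of depth below $L$, and their values $v(A)$ sum to at most $\mathbb E|Y|^2$. Since $\epsilon$ is arbitrary,
$$\mathbb E\sum_{\text{leaves }A\text{ of depth}<L}v(A)\to0.\tag{4}$$

Let $\|\cdot\|$ denote the $L^2$ norm, and fix $\delta>0$. By truncation and approximation, write $Y=g(X)+\xi+R$, where $g$ is Lipschitz, $\xi$ is bounded with $\mathbb E[\xi\mid X]=0$, and $\|R\|\le\delta$. Then $\|f-g\|\le\delta$, and Lemma 1 gives $\|\bar R\|\le\sqrt3\,\delta$. The leaves do not depend on the estimation responses, so $\|\bar\xi\|^2=O(1/k_n)$. It remains to bound $\bar g(X)-g(X)$.

On leaves of depth at least $L$, compare both terms with $g(c_L(X))$. By Lemmas 1 and 2, these leaves contribute at most $3\,\mathrm{Lip}(g)D/\sqrt{p_1p_2L}+o(1)$ to the norm.

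On the other leaves, (3) lets us replace $\bar g$ by $g_A$ at a cost of $o(1)$. Moreover,
$$\sum_A\int_A|g-g_A|^2d\mu\le2\sum_Av(A)+2\delta^2.$$
Apply (4), and let $n\to\infty$, $L\to\infty$ and $\delta\to0$, in that order. □

### C. The Condition Cannot Be Dropped in Regression

*Proposition 1:* Let $D\ge2$ and fix $M$. For each of the two regression criteria, there is a distribution with uniform $X$ and $Y=f(X)\in L^2$ on which BRF is inconsistent for every $k_n\to\infty$.

The proof is in Appendix C.

## V. Extension to Classification

### A. The Leaf Size Threshold

*Definition 2:* The majority vote is consistent if its probability of error tends to the Bayes risk. It is universally consistent if this holds for every distribution of $(X,Y)$.

*Theorem 2:* Let $C\ge2$.

1. If $k_n=o(\log\log n)$, then the forest estimate and the majority vote are consistent for every distribution and every $M=M_n$.
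2. If $D\ge2$ and $\limsup k_n/\log\log n>0$, then there is a distribution with uniform $X$ and Bayes risk zero on which the forest estimate is inconsistent for every $M_n$, and the majority vote is inconsistent for every fixed $M$.

Call a node *$\epsilon$-mixed* if it contains at least $\epsilon n$ structure points of some class and at least $\epsilon n$ structure points outside that class. The theorem rests on two lemmas.

*Lemma 3:* For all $L\ge1$ and $\epsilon>0$, there is $\gamma>0$, independent of the distribution, such that the following holds with probability tending to one. In every $\epsilon$-mixed node of depth at most $L$ of the full tree, and for every feature:

1. the greedy cut has gain greater than $\gamma\log\log n$;
2. if $k_n=o(\log\log n)$, the greedy cut is not thin.

*Lemma 4:* Under the hypotheses of Theorem 2(2), there are a two-class distribution with uniform $X$ and deterministic labels, a set $\Omega$ of positive measure, and $c_1>0$ with the following property. For infinitely many $n$, with probability at least $c_1$, a tree assigns probability below $1/2$ to the true class throughout $\Omega$.

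*Proof of Theorem 2:* For Part 1, note that $v(A)\le\mu(A)\sum_cf_{A,c}(1-f_{A,c})$. By (3), with probability tending to one, every $\epsilon$-active box is $\epsilon/(2C)$-mixed. Lemma 3 gives (E), so Theorem 1 applies.

In particular, the probability that a single tree votes for a non-Bayes class at $X$ tends to zero. If the forest chooses such a class, at least a fraction $1/C$ of its trees do so. Markov's inequality completes Part 1.

For Part 2, all tree estimates lie in $[0,1]$. By Lemma 4, the forest estimate has bias at least $c_1/2$ on $\Omega$ for infinitely many $n$. Given the data, the trees are independent and identically distributed. By Jensen's inequality, all $M$ trees misclassify $\Omega$ with probability at least $c_1^M$. □

Lemma 4 is proved in Appendix D. The rest of this section proves Lemma 3.

For pure noise at the root, the gain bound is the law of the iterated logarithm. At later nodes, the walk of labels starts at a data-selected point, and Brownian motion has exceptional slow points where that law fails [19]. We must show that greedy cuts do not select such points. We use a switching argument, a standard combinatorial device: each sample with small gains is modified in many ways, and the earlier cuts remain almost recoverable from each modification.

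### B. Paths and Monotone Scores

Put $\lambda=\log n$, and take $n$ large. An event is *negligible* if its probability is at most $e^{-\theta\lambda^2}$ for a constant $\theta>0$. Unions of $n^{O(1)}$ such events are negligible. All points below are structure points.

*Rounding.* Round every threshold up to the grid $\Gamma=\{0,n^{-3},2n^{-3},\dots,1\}$. With probability $1-O(1/n)$, no two points share a grid interval in any coordinate. Rounding then preserves the sample in each node, and each greedy threshold becomes the smallest grid maximizer. The mass of a node of bounded depth changes by $O(n^{-3})$.

*Random thresholds.* For each feature and each depth below $L$, order the sample indices at random. Generate the random threshold of a node from its first point in this order. Call the first $\lfloor\sqrt{\log\lambda}\rfloor$ indices of each order *reserved*. With probability tending to one, all nodes of depth below $L$ with at least $\epsilon n$ points use reserved points. We condition on the orders. Let $\mathcal T$ be the set of rounded coordinates of reserved points, so that $|\mathcal T|\le\lambda$.

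*Scores.* Fix a class $c$, and call its unreserved points *movable*. Let
$$\nu(\cdot)=n\,\mathbb P(X\in\cdot,\ \text{the class is }c).$$
The marginals of $\nu$ have no atoms. For a grid box $B$ and a feature $j$, define
$$b_t=\#\{\text{movable points of }B\text{ with }x_j\le t\},\qquad d(t,t')=\nu\{x\in B:x_j\text{ is between }t\text{ and }t'\}.$$
The *$w$-blocks* are consecutive intervals of $d$-length $w$ that partition $[0,1]$. The last may be shorter.

Fix the other points and the number $b_{\max}$ of movable points in $B$. By (1), the gain at $t$ is a convex function $\phi_t$ of $b_t\in\{0,\dots,b_{\max}\}$. Let $\beta_t$ be its smallest minimizer, and extend $\phi_t$ to $\mathbb Z$ by its endpoint values. Set
$$\phi_t^+(b)=\phi_t(\max(b,\beta_t)),\qquad\phi_t^-(b)=\phi_t(\min(b,\beta_t)).$$
Then $\phi_t=\max(\phi_t^+,\phi_t^-)$. For a sign $\sigma$, define the *score*
$$F_t(b)=\big(\phi_t^\sigma(b),\,-t,\,\sigma b\big),$$
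ordered lexicographically. It is strictly increasing in $\sigma b$, and different thresholds never have equal scores. The greedy threshold maximizes $F_t(b_t)$ over $\Gamma$ for at least one sign.

Call $t\in\Gamma$ *$r$-competitive* if $F_t(b_t)\ge F_{t'}(b_{t'}-\sigma r)$ for all $t'\in\Gamma$. The next lemma, proved in Appendix E, is in the spirit of the isolation lemma [20] and the analysis of noisy maxima [21].

*Lemma 5:* Fix $B,j,\sigma$ and an integer $r\ge8$. Let the $F_t$ be any maps from $\mathbb Z$ to a totally ordered set that are strictly increasing in $\sigma b$ and do not depend on where in $B$ its movable points lie. Outside a negligible event, at most $\lambda^4$ of the $\lambda^2r^2$-blocks contain an $r$-competitive threshold. This remains true after deleting a fixed set of at most $\lambda$ sample indices.

Call $t$ *$w$-locally best* if $F_t(b_t)\ge F_{t'}(b_{t'})$ whenever $d(t,t')\le w$. For $w\ge1$, call it a *$w$-candidate* if it is also $\lceil\lambda^2\sqrt w\rceil$-competitive. Distinct candidates are more than $w$ apart, and the blocks in Lemma 5 have length at most $4\lambda^6w$. Hence, outside a negligible event,
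$$\#\{w\text{-candidates}\}\le\lambda^4(4\lambda^6+1)\le\lambda^{11}.\tag{5}$$

*Paths.* A path $\pi$ is a deterministic list of at most $L$ steps. Step $a$ specifies a feature $j_a$, a grid threshold $t_a$, the side retained, and a type $\sigma_a\in\{+,-,0\}$. Write $B_a$ for the box cut at step $a$, and $A$ for the final box. Steps of type 0 are called random, and the others greedy.

Let $E_\pi$ be the event that every random step has $t_a\in\mathcal T$ and every greedy step maximizes the score for $(B_a,j_a,\sigma_a)$. There are $n^{O(1)}$ paths. With probability tending to one, for each $c$, every rounded node in Lemma 3 is the final box of a path for which $E_\pi$ holds.

Let $d_a(x)=d(t_a,x_{j_a})$, computed in $B_a$. For every box $B'$ inside the child retained at step $a$,
$$\nu\{x\in B':d_a(x)\le w\}\le w.\tag{6}$$

Suppose $E_\pi$ holds and some movable points are moved within $A$. Since $A$ lies on one side of each cut, no function $F_t$ and no count $b_{t_a}$ changes. This gives two facts about a greedy step $a$.

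**(F1)** If every $b_t$ changes by at most $r$, then $t_a$ is $r$-competitive afterward.

**(F2)** A move between two positions with $d_a>w$ does not change $b_t$ when $d(t_a,t)\le w$.

### C. Choosing the Points to Move

Fix a feature $j$ and a path with $\nu(A)\ge\epsilon n/2$. All sets chosen in this subsection are deterministic.

Two steps $a,a'$ are *$R$-linked* if $\nu\{x\in A:d_a(x)\le R,\ d_{a'}(x)\le R\}\ge1$. Put
$$\alpha=\frac1{2L^2+4},\qquad R_q=\exp(\lambda^{q\alpha}).$$
The set of $R_q$-linked pairs increases with $q$. Hence there is $q=q(\pi)\in\{1,\dots,L^2+1\}$ for which the same pairs are linked at $u=R_q$ and at $U=R_{q+1}$. Note that $\log U=\lambda^\alpha\log u\le\sqrt\lambda$.

A step is *secondary* if it is $u$-linked to an earlier step, and *primary* otherwise. No two primary steps are $U$-linked. Thus, outside an exceptional set of $\nu$-mass at most $L^2$, each $x\in A$ has $d_a(x)\le U$ for at most one primary step.

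Let $\mathcal S=\{s\in\mathbb N:U^{1/4}\le2^s\le U^{1/3}\}$, so that $|\mathcal S|\ge(\log U)/10$. Choose $x_s^*$ with $\nu\{x\in A:x_j\le x_s^*\}=2^s$. For $s\in\mathcal S$, put $w_s=2^s/(4L)\ge u$ and proceed as follows.

1. Start from the shell $\{x\in A:x_s^*<x_j\le x_{s+1}^*\}$. Remove the exceptional set and all points with $d_a\le w_s$ for some $a$. By (6), mass at least $2^s/2$ remains.
2. Divide the remainder according to which primary step, if any, has $d_a\le U$. Keep a part of mass at least $2^s/(2L+2)$, and denote its step by $a(s)$.
3. Cut this part at its $\nu$-medians in coordinates $j$ and $j_{a(s)}$. If there is no step $a(s)$, use $j$ twice. Opposite quadrants have equal mass. Keep the heavier opposite pair $V_s^0,V_s^1$, whose union $V_s$ has mass at least $2^s/(8L)$.

The two sets are separated in coordinate $j$ by the median, which we call $\tau_s$. They are also separated in coordinate $j_{a(s)}$. If $a(s)$ is greedy, we can therefore label them so that the following holds.

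**(F3)** Moving a point from $V_s^0$ to $V_s^1$ increases no score $F_t(b_t)$ at step $a(s)$.

Generate each movable point of $V_s$ from three independent objects: a position drawn from normalized $\nu$ on $V_s^0$, a position drawn likewise on $V_s^1$, and a fair coin choosing between them. Let $\mathcal F$ contain all information except these coins. Let $m_s$ be the number of coins for $V_s$, and $H_s$ the number showing 1. Given $\mathcal F$, the $H_s$ are independent $\mathrm{Bin}(m_s,1/2)$ variables.

By Chernoff's bound, outside a negligible event in $\mathcal F$, all $s\in\mathcal S$ satisfy
$$\frac{2^s}{16L}\le m_s\le\#\{\text{class-}c\text{ points of }A\text{ with }x_j\le x^*_{s+1}\}\le2^{s+2}.\tag{7}$$

We also need a binomial estimate. Let $Z\sim\mathrm{Bin}(m,1/2)$, and let the integers $y$ and $\Delta\ge0$ satisfy $|y-m/2|+\Delta\le m/4$. Multiplying the ratios of consecutive probabilities gives
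$$\mathbb P(Z=y)\le\exp\{8\Delta(|y-m/2|+\Delta)/m\}\,\mathbb P(Z=y+\Delta).\tag{8}$$

### D. Proof of Lemma 3(1)

Put $g=\gamma\log\lambda$. Let $\Phi_\pi$ be the event that $A$ has at least $\epsilon n$ points of class $c$, at least $\epsilon n$ other points, and no cut on $j$ with gain above $g$. It is negligible if $\nu(A)<\epsilon n/2$. It suffices to prove $\sum_\pi\mathbb P(E_\pi\cap\Phi_\pi)\to0$, where the sum runs over the remaining paths.

*Step 1: The selected path has typical coins.* Let $z^2=(6L+1)\log\lambda$. Let $T_\pi$ be the event that $|H_s-m_s/2|\le z\sqrt{m_s}$ for all $s\in\mathcal S$.

Let $E_\pi^s$ be the event that all random thresholds lie in $\mathcal T$ and all greedy thresholds are $w_s$-candidates. Counting one step at a time with (5) gives $\sum_\pi\mathbb P(E_\pi^s)\le2\lambda^{12L}$ for each fixed $s$.

Toss the coins of $V_s$ again. The new sample has the original law and, given $\mathcal F$, is independent of the old $H_s$. By Hoeffding's inequality and (7), outside a negligible event every $b_t$ changes by at most $\lambda\sqrt{m_s}\le\lambda^2\sqrt{w_s}$. By (F1) and (F2), $E_\pi$ for the old sample then implies $E_\pi^s$ for the new one. Hence, up to a negligible term,
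$$\mathbb P\big(E_\pi,\ |H_s-m_s/2|>z\sqrt{m_s}\big)\le2e^{-2z^2}\,\mathbb P(E_\pi^s).$$
Summing over $\pi$ and $s\le\lambda$ gives
$$\sum_\pi\mathbb P(E_\pi\setminus T_\pi)=O(1/\lambda).\tag{9}$$

*Step 2: Small gains confine every $H_s$.* Condition on $\mathcal F$ and assume (7). Suppose the cut of $A$ at $\tau_s$ has $y$ points of class $c$ and $y'$ other points on its left. The number $y'$ and the class-$c$ proportion $p$ in $A$ are fixed by $\mathcal F$. Moreover, $y$ equals a fixed number plus or minus $H_s$.

On $\Phi_\pi$, we have $p\in[\epsilon,1-\epsilon]$, and (2) gives
$$|y-p(y+y')|\le\sqrt{g(y+y')}.$$
Since $y\le2^{s+2}$, this forces $y+y'=O(2^s)$. It follows that $|(1-p)y-py'|=O(\sqrt{gm_s})$. Thus $H_s$ lies in an $\mathcal F$-measurable interval of length less than
$$\Delta_s=\lceil K\sqrt{gm_s}\rceil,\qquad K=K(L,\epsilon).$$

Let $J_s$ be the set of integers in this interval within $z\sqrt{m_s}$ of $m_s/2$. For $h\in J_s$, (8) gives
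$$\frac{\mathbb P(H_s=h+\Delta_s\mid\mathcal F)}{\mathbb P(H_s=h\mid\mathcal F)}\ge\lambda^{-K'(\sqrt\gamma+\gamma)}\ge\kappa:=\lambda^{-\alpha/2}.\tag{10}$$
Here $K'=K'(L,\epsilon)$, and we fix $\gamma$ small enough for the last inequality.

*Step 3: Switching.* Still given $\mathcal F$, let $\mathcal U$ be the set of coin vectors obtainable from a vector satisfying $E_\pi$ by changing any number of zeros to ones. Let $E_\pi^*$ be the event that

- every random threshold lies in $\mathcal T$;
- every primary greedy threshold is a $U$-candidate;
- every secondary greedy threshold is $u$-locally best.

Then $\mathcal U\subseteq E_\pi^*$. Indeed, at most $\sum_sm_s\le8U^{1/3}$ points move, so (F1) gives competitiveness. A primary threshold $t_a$ stays $U$-locally best by (F3) for the scales with $a(s)=a$, and by (F2) for the other scales. A secondary threshold stays $u$-locally best by (F2).

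The probability $\mathbb P(\mathcal U\mid\mathcal F,H=h)$ is nondecreasing in each coordinate of $h$, as one sees by changing a uniformly chosen zero to a one. The sets $\prod_s(J_s+e_s\Delta_s)$, for $e\in\{0,1\}^{\mathcal S}$, are disjoint. Summing over them and using (10) yields
$$\mathbb P(E_\pi^*\mid\mathcal F)\ge\mathbb P(\mathcal U\mid\mathcal F)\ge(1+\kappa)^{|\mathcal S|}\,\mathbb P(E_\pi\cap\Phi_\pi\cap T_\pi\mid\mathcal F).\tag{11}$$

*Step 4: Counting the paths after switching.* Fix $q$. We count the paths with $q(\pi)=q$ that satisfy $E_\pi^*$, one step at a time. The feature, side and type have $6D$ choices. A random threshold has at most $\lambda$ choices. By (5), a primary greedy threshold has at most $\lambda^{11}$, outside a negligible event.

Consider a secondary greedy step $a'$ linked to $a<a'$. The set $Q=\{x\in B_{a'}:d_a(x)\le u\}$ is determined by the earlier steps, and $\nu(Q)\le u$ by (6). Form the $u$-blocks for $(B_{a'},j_{a'})$. By the definition of a link, the block of $t_{a'}$ and its two neighbors together carry mass at least 1 from $Q$. At most $3u$ blocks have this property. Each contains at most one $u$-locally best threshold. This leaves at most $3Lu$ choices.

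Since $u\ge\exp(\lambda^\alpha)$, we obtain $\sum_{q(\pi)=q}\mathbb P(E_\pi^*)\le u^{2L}$. On the other hand,
$$(1+\kappa)^{|\mathcal S|}\ge\exp(\kappa\log U/20)=u^{\lambda^{\alpha/2}/20}.$$
By (11),
$$\sum_\pi\mathbb P(E_\pi\cap\Phi_\pi\cap T_\pi)\le\sum_{q=1}^{L^2+1}R_q^{\,2L-\lambda^{\alpha/2}/20}+o(1)\to0.$$
Together with (9), this proves Part 1. □

### E. Proof of Lemma 3(2)

By (1), $G\le2\min(N_l,N_r)$. Part 1 therefore puts more than $(\gamma/2)\log\lambda$ points in each child. So few points do not control the mass of an arbitrary data-dependent box, and a further argument is needed.

Fix $j$ and one end of its range. For each path, let $W_\pi$ be the largest child of $A$ at that end, among grid cuts on $j$, with mass at most $3k_n/n'$. Put $h=\lfloor\gamma\log\lambda/(4C)\rfloor$. A child of mass at most $2k_n/n'$ lies, after rounding, in such a set $W_\pi$. There are only $o(\log\lambda)$ reserved points. It thus suffices to show, for each class $c$, that
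$$\mathbb P(\exists\pi:\ E_\pi\text{ holds and }W_\pi\text{ contains at least }h+L\text{ movable points})\to0.\tag{12}$$

On this event, keep for each step $a$ the movable point of $W_\pi$ closest to $t_a$ in coordinate $j_a$. Let $I$ index $h$ of the remaining movable points of $W_\pi$.

At a greedy step $a$, let $b_t^I$ be the count $b_t$ with $I$ omitted. Put $h_a=h$ if the path goes left, and $h_a=0$ otherwise. Define $F_t^I(b)=F_t(b+h_a)$, computing $F_t$ as if $B_a$ contained $h$ movable points in addition to those outside $I$. For a fixed $I$, these objects depend only on the sample outside $I$.

For the set $I$ just chosen, $|b_t-b_t^I-h_a|\le h$, and the difference vanishes at $t_a$. Hence $t_a$ is $h$-competitive for $(F^I,b^I)$. If $b_t^I=b_{t_a}^I$, the point kept for step $a$ does not lie between $t$ and $t_a$, so no point of $I$ does. Hence $t_a$ also maximizes $F_t^I(b_t^I)$ among thresholds with $b_t^I=b_{t_a}^I$.

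Let $E_\pi^I$ be the event that all greedy steps have these two properties and all random thresholds lie in $\mathcal T$. Outside a negligible event, Lemma 5 leaves $\lambda^4$ blocks for each greedy threshold, and $b_t^I$ takes at most $\lambda^3$ values on each block. Each value determines at most one threshold. Therefore $\sum_\pi\mathbb P(E_\pi^I)\le2\lambda^{12L}$.

The event $E_\pi^I$ is independent of the points indexed by $I$. The probability in (12) is consequently at most
$$\binom nh\Big(\frac{3k_n}{n'}\Big)^h2\lambda^{12L}\le2\lambda^{12L}\Big(\frac{3e\,n\,k_n}{n'h}\Big)^h.$$
This tends to zero, because $h$ is of order $\log\lambda$ and $k_n=o(h)$. □

## VI. Further Comparison

Theorem 1 contains the theorem of [2]. Under the uniform CDF hypothesis, nodes of bounded depth have volume bounded below in probability. An almost everywhere positive density then bounds their mass below, so thin cuts disappear altogether. Condition (E) is weaker: it permits relative cut positions that tend to 0 or 1, and it concerns only active nodes.

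The proof in [2] draws random thresholds uniformly on the side of the node. Under the hypotheses of [2], our proof of Theorem 1 covers that version too, without transforming the marginals (see Appendix B).

| Result | Feature distribution | Hypothesis on selected cuts | Leaf size |
|---|---|---|---|
| BRF [2] | Positive density | CDF condition | $k_n\to\infty$, $k_n=o(n)$ |
| Data-driven multinomial forest [8], strong consistency | Positive density | CDF condition | $k_n/\log n\to\infty$, $k_n=o(n)$ |
| Theorem 1 | Arbitrary | (E) | $k_n\to\infty$, $k_n=o(n)$ |
| Theorem 2, classification | Arbitrary | None | $k_n\to\infty$, $k_n=o(\log\log n)$, upper limit sharp |

Theorem 2 imposes neither the restrictions on cuts in [6], [10]–[12] nor those on the target in [13]–[15]. Lemma 3(1) never uses $p_1p_2>0$, so it also holds for ordinary Gini trees. Its order is optimal, by the law of the iterated logarithm for pure noise at the root.

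The threshold arises from combining an unrestricted search with BRF's stopping rule. Suppose the greedy search is limited to cuts leaving at least $\sqrt{nk_n}$ structure points on each side, whenever such cuts exist. Then (3) gives (E). This modified forest is universally consistent for both tasks throughout the range $k_n\to\infty$, $k_n=o(n)$.

## VII. Conclusion

For growing leaf sizes, a fixed number of trees and at least two features, BRF is a universally consistent classifier exactly when $k_n=o(\log\log n)$. Below this scale, sampling fluctuations alone provide a better cut than any that would close an impure node early. In regression, no growing leaf size gives universal consistency.

Our convergence statements are in expectation. We do not settle almost sure convergence, bounded leaf sizes, or the majority vote with $M\to\infty$ above the threshold.

## Appendix A: Proof of Lemma 1

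Let $(X_1',Y_1')$ be an estimation point, $A$ its leaf, and $N'(A)$ the number of estimation points in $A$. By symmetry,
$$\mathbb E\bar h(X)=n'\,\mathbb E[h(X_1',Y_1')\,\mu(A)/N'(A)].$$

Condition on the full tree and on this point. The nodes containing it form a fixed decreasing chain. The numbers of other estimation points in the nodes $B$ of this chain have the joint law of the counts of $n'-1$ independent uniforms in the intervals $[0,\mu(B)]$.

Let $U_{(i)}$ be the order statistics of these uniforms, with $U_{(n')}=1$. Then $\mu(A)/N'(A)$ is stochastically dominated by $\max_iU_{(i)}/i$. The ratios $U_{(i)}/i$ are running means of exchangeable spacings, so they form a reverse martingale. Doob's inequality gives
$$\mathbb E\max_iU_{(i)}/i\le2(\mathbb EU_{(1)}^2)^{1/2}\le3/n'.\qquad\square$$

## Appendix B: Proof of Lemma 2

Fix $j$. Let $s_A^2$ be the empirical variance of $x_j$ in a node $A$, and let $\mu_n$ be the empirical law of the structure features. Put $\Psi_\ell=\sum_A\mu_n(A)s_A^2$, summed over the nodes of depth $\ell$. No cut increases this quantity.

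Let $x$ and $T$ be independent draws from the empirical $j$th coordinates in $A$. A cut at $T$ reduces the variance by at least $4\,\mathrm{Cov}_x(x,\mathbb I\{x>T\})^2$. Also,
$$\mathbb E_T\mathrm{Cov}_x(x,\mathbb I\{x>T\})=\tfrac14\mathbb E|x-T|\ge\tfrac12s_A^2.$$
If $T$ is instead uniform on the side of $A$, the left side is at least $s_A^2$. In either case, the expected reduction is at least $s_A^4$.

Such a cut is selected with probability at least $\theta=p_1p_2/D$. Jensen's inequality gives $\mathbb E\Psi_{\ell+1}\le\mathbb E\Psi_\ell-\theta(\mathbb E\Psi_\ell)^2$, and so $\mathbb E\Psi_L\le1/(\theta L)$. Apply (3) to $1,x_j,x_j^2$ on the $2^L$ nodes, and sum over $j$. □

## Appendix C: Proof of Proposition 1

Take $Y=\mathrm{sign}(x_2-1/2)\,s(x_1)$. Given the first coordinates, the signs are independent and fair. We show that the greedy root cut on feature 1 leaves $O_P(1)$ structure points on one side.

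This suffices. That child has mass $O_P(1/n)$, so the cut is rejected with probability tending to one. All trees are then constant with probability at least $(p_1(1-p_2)/D)^M-o(1)$.

For the unweighted criterion, take $s=1$. The greedy cut maximizes the sum of the two squared child means. Cutting off one point gives at least 1. By the strong law, all cuts with at least $K$ points on each side give less than 1, with probability tending to one as $K\to\infty$, uniformly in $n$.

For (1), take $s(t)=t^{-1/4}$. Order the sample by $x_1$, and let $T_i$ be the partial sums of the responses. The Beta law of the order statistics gives $\mathbb EY_i^2=O(\sqrt{n/i})$. Doob's inequality on dyadic ranges yields
$$\mathbb E\max_{i\ge K}\frac{T_i^2}{i}=O(\sqrt{n/K}),\qquad\mathbb E\max_{i<n}\frac{(T_n-T_i)^2}{n-i}=O(\log n).$$
By (2), the largest gain with $N_l\ge K$ has expectation $O(\sqrt{n/K}+\log n)$. The gain with $N_l=1$, divided by $\sqrt n$, converges in law to $\xi^{-1/2}$, where $\xi$ is standard exponential. Thus the greedy cut has $N_l=O_P(1)$. □

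## Appendix D: Proof of Lemma 4

The first cut will overshoot a jump by about $\log\log n$ points. The second cut will try to remove them and will be rejected.

Put $h=\log\log n$, and work along a subsequence with $k_n\ge c_0h$. Let $\delta=\min(1,c_0/(400\rho))$ and $p=\delta/1200$. Code the labels as 0 and 1, which only halves the gain. Set $Y=\mathbb I\{x_2\le\eta(x_1)\}$, where
$$\eta(t)=\begin{cases}p,&t\le\frac12,\\[2pt] \frac12+\big(\log\log\frac1{t-1/2}\big)^{-1/2},&\frac12<t\le\frac12+u_0,\\[2pt] q,&t>\frac12+u_0.\end{cases}$$
Choose $q$ so that $\eta$ has mean $1-p$ on the right half. For small $u_0$, the function $\eta$ is nondecreasing and $q\in[1-p,1]$.

With probability at least $(p_1(1-p_2)/D)^2$, the root and its left child both draw only feature 1 and use greedy thresholds. We condition on this event, which is independent of the data.

*Location of the first cut.* Let $\eta_l(t),\eta_r(t)$ be the means of $\eta$ on the two sides of $t$, and let $\theta(t)$ be their average. The population gain $\mathcal G(t)=t(1-t)(\eta_r-\eta_l)^2$ satisfies
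$$\mathcal G'=2(\eta_r-\eta_l)(\theta-\eta)\quad\text{almost everywhere}.$$
For $|t-1/2|\le1/20$, we have $|\theta(t)-1/2|\le4|t-1/2|$. On this range, for small $u_0$, the quantity $\eta(t)-1/2$ has the sign of $t-1/2$ and absolute value at least $5|t-1/2|$.

As $u_0\to0$, $\mathcal G$ converges uniformly to the gain of a step function, which has its unique maximum at $1/2$. For a small fixed $u_0$, it follows that $\mathcal G(1/2)-\mathcal G(t)\ge c_2|t-1/2|^2$ on $[0,1]$, with $c_2>0$.

The map $(s,m)\mapsto s^2/m$ is Lipschitz on $0\le s\le m$. By (1) and (3), the empirical gain divided by $n$ is uniformly within $O_P(n^{-1/2})$ of $\mathcal G$. Thus the greedy threshold is $1/2+O_P(n^{-1/4})$. The average $\hat\theta$ of the two fitted child means is also $1/2+O_P(n^{-1/4})$. With probability tending to one, the left mean is the smaller one and the cut is accepted.

*The overshoot.* The greedy cut minimizes squared error even when its two fitted means are held fixed. It therefore minimizes $\sum_{X_{i,1}\le t}(Y_i-\hat\theta)$ over $t$.

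List the labels to the right of $1/2$ as $Y_1,Y_2,\dots$, and those to the left as $Y_1^-,Y_2^-,\dots$, moving away from $1/2$ in both cases. Let $J$ be the signed number of points by which the cut passes $1/2$. Then $J$ minimizes the two-sided walk
$$W_i=\sum_{l\le i}(Y_l-\hat\theta),\qquad W_{-i}=\sum_{l\le i}(\hat\theta-Y_l^-)\qquad(i\ge0).$$

Put $i_0=\lfloor\delta h\rfloor$ and $S_i=\sum_{l\le i}(Y_l-1/2)$. With probability tending to one, the first $3i_0$ points on the right have distances from $1/2$ in $[n^{-2},n^{-1/2}]$. Condition on such first coordinates. The $Y_l$ are then independent. Their means are at least $1/2+(1-o(1))h^{-1/2}$, and equal $1/2+(1+o(1))h^{-1/2}$ for $l\le3i_0$. Consider three events.

1. We have $S_i\ge-\sqrt h$ for $i\le i_0$ and $S_i\ge-4\sqrt h$ for $i\le3i_0$. In addition, $S_{2i_0}\le-3\sqrt h$ and $S_{3i_0}\ge0$.
2. For all $i>3i_0$, $\ \sum_{3i_0<l\le i}(Y_l-\frac12-\frac12h^{-1/2})\ge-\sqrt h$.
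3. For all $i$, $\ \sum_{l\le i}(\frac14-Y_l^-)\ge-\sqrt h$.

The first has probability bounded away from zero, because Donsker's theorem gives a nondegenerate Brownian limit with constant drift. The second is independent of the first. By Hoeffding's lemma, the exponential of $-2h^{-1/2}$ times its partial sums is a supermartingale, so it has probability at least $1-e^{-2}$. The third has probability tending to one by the strong law.

Suppose these events hold and $|\hat\theta-1/2|\le n^{-1/5}$. Then $W_i\ge-\sqrt h-o(1)$ outside $(i_0,3i_0)$, while $W_{2i_0}\le-3\sqrt h+o(1)$. Hence, with probability bounded away from zero,
$$\delta h\le J\le3\delta h,\qquad\sum_{l\le J}Y_l\ge(1/2-o(1))J.\tag{13}$$

*The second cut.* The labels left of $1/2$ are independent Bernoulli$(p)$ variables. Apply the law of the iterated logarithm from each end of their list. With probability tending to one, every centered partial sum of length $i$ from either end has absolute value at most $\sqrt{3phi}$.

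Assume this and (13). In the left child, cutting off the last $J$ points gives
$$\sqrt G\ge(1/2-p-o(1))\sqrt J\ge\sqrt J/3.$$
By (2), cutting off $i\ge100J$ points gives
$$\sqrt G\le J/\sqrt i+2\sqrt{3ph}\le\sqrt J/5.$$
The greedy cut thus has fewer than $300\delta h$ structure points on its right.

That child lies between the $\lceil300\delta h\rceil$th point left of $1/2$ and the $3i_0$th point right of $1/2$. This interval has length $(303+o_P(1))\delta h/n$. With probability tending to one, it contains at most $400\rho\delta h\le k_n$ estimation points, so the cut is rejected.

The left child of the root is then a leaf. It contains $\{x_1\le1/2\}$ and predicts $p+o_P(1)$. The true label is 1 on $\Omega=\{x_1\le1/2,\ x_2\le p\}$, which proves the lemma. □

## Appendix E: Proof of Lemma 5

Discard the first block and the last two, and divide the remaining indices into three residue classes modulo 3. Fix one class. For each index $i$ in it, let $m_i$ count the movable points of $B$ in blocks $i-1$ and $i+1$.

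Condition on everything except the positions of these points within their respective pairs of blocks. Outside a negligible event, all $m_i\ge\lambda^2r^2$. Let $Z_i$ count the points in block $i-1$ if $\sigma=+$, and in block $i+1$ if $\sigma=-$. The $Z_i$ are independent $\mathrm{Bin}(m_i,1/2)$ variables.

For $t$ in block $i$, we have $b_t=b_t^0+\sigma Z_i$ with $b_t^0$ fixed. Define
$$h_i(y)=\max_{t\in\Gamma\text{ in block }i}F_t(b_t^0+\sigma y).$$
Each of these blocks has Lebesgue length at least $1/n$, so it meets $\Gamma$. The functions $h_i$ are fixed and strictly increasing. If block $i$ contains a competitive threshold, then
$$h_i(Z_i)\ge\max_{i'}h_{i'}(Z_{i'}-r).\tag{14}$$

Apply (8) to the values within $\lambda\sqrt{m_i}$ of $m_i/2$, and Hoeffding's inequality to the others. For every integer $y$, this gives
$$\mathbb P(Z_i\ge y)\le e^{32}\,\mathbb P(Z_i\ge y+r+1)+2e^{-2\lambda^2}.\tag{15}$$

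We may assume that the class has more than $\lambda^2$ indices. Among the finitely many possible values of the variables $h_i(Z_i-r)$, choose the largest $\zeta$ with
$$\sum_i\mathbb P(h_i(Z_i-r)\ge\zeta)\ge\lambda^2.$$
By independence, the maximum in (14) is at least $\zeta$, except with probability at most $e^{-\lambda^2}$.

By the maximality of $\zeta$, we have $\sum_i\mathbb P(h_i(Z_i-r)>\zeta)<\lambda^2$. Strict monotonicity and (15) then give
$$\sum_i\mathbb P(h_i(Z_i)\ge\zeta)\le e^{32}\lambda^2+1.$$
By Chernoff's bound, outside a negligible event at most $\lambda^3$ indices satisfy (14). The three classes and the discarded blocks contribute at most $3\lambda^3+3\le\lambda^4$ blocks. Deleting at most $\lambda$ fixed indices changes expected counts by a factor $1-o(1)$, so the same proof applies. □
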